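\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{A short proof of the termination theorems for equality saturation}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Rewrite systems}
\keywords{equality saturation, E-graphs, termination, counter machines}

\newcommand{\trs}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ico}{\mathsf{ICO}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\cfg}[1]{f\langle #1\rangle}

\begin{document}
\maketitle

\begin{abstract}
Equality saturation applies a finite set of rewrite rules to an E-graph until
nothing changes. Suciu, Wang, and Zhang proved that its termination is
R.E.-complete on a given term, $\Pi_2$-complete on all terms, and undecidable
on all E-graphs. We derive the three theorems from one short reduction. It
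uses three function symbols, and it adds three rules to the direct encoding of
a counter machine. The same reduction strengthens the third theorem:
termination on all finite E-graphs is $\Pi_2$-complete, and the problem
remains $\Pi_2$-hard if infinite E-graphs are allowed.
\end{abstract}

\section{Introduction}

An E-graph~\cite{nelson} stores a set of terms together with equalities
between them. \emph{Equality saturation} (EqSat)~\cite{tate,egg} enlarges an
E-graph in rounds. In each round it finds the instances of the left-hand sides
of some rewrite rules, adds the corresponding right-hand sides, and merges the
classes that have become equal. Program and query optimizers use it to explore
many equivalent programs at once, and one would like to know when the
exploration ends. Since a round both creates and merges classes, an extra rule
can turn a diverging run into a terminating one.

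\begin{example}\label{ex:intro}
Take a constant $0$, unary symbols $s$ and $f$, and the rules $f(y)\to 0$ and
$f(y)\to f(s(y))$. Started on $f(0)$, EqSat puts the terms
$0,s(0),s(s(0)),\ldots$ in separate classes, one more in each round, and never
stops. Now add the rule $f(s(s(0)))\to s(0)$. The third round equates $0$ with
$s(0)$, all classes merge into one, and there is nothing left to add.
\end{example}

\subparagraph{Known results on termination}
Suciu, Wang, and Zhang~\cite[Section~5]{swz} study three problems, which ask
whether EqSat terminates on one given term, on all terms, and on all E-graphs.
They show that these are R.E.-complete, $\Pi_2$-complete, and undecidable,
respectively, and they leave the exact complexity of the last one open.

For the first two problems they use an encoding of Turing machines as string
rewriting systems due to Narendran, \'O'D\'unlaing, and
Rolletschek~\cite{nor}. The encoding records the history of the computation,
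which makes the reversed system convergent. The machine is modified to list
the primes, so that an infinite congruence class is not regular. The all-term
case also needs a lemma about strings that are not configurations, and the
$\Pi_2$-hardness of halting from \emph{every configuration}. (The single-term
case also follows from their simulation of the Skolem chase.) For the third
problem they give a separate reduction from the Post correspondence problem,
inspired by Gilleron and Tison~\cite{gt}.

\subparagraph{Our contribution}
We prove all three theorems by letting a counter machine decide whether the
collapse in \autoref{ex:intro} takes place. The main difficulty is that an
arbitrary term, or an E-graph with cycles, need not describe any real
computation. We avoid analyzing such inputs. One rule turns every term into a
number, a second restarts the machine on the number it finds, and a third
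equates $0$ with $s(0)$ when the machine halts. A single halting run then
collapses the whole E-graph, whatever else it contains.

After the preliminaries in \autoref{sec:background} and \autoref{sec:eqsat},
the reduction and its two lemmas are in \autoref{sec:termination}. The only
outside fact we use is the textbook complexity of halting on one input and on
all inputs. The reduction also shows that termination on all finite E-graphs
is $\Pi_2$-complete (\autoref{thm:egraphs}), which answers the open question
of~\cite{swz} for finite inputs.

Several ingredients have precedents. The Post correspondence reduction
of~\cite{swz} is the closest: it resets the computation to a fixed start term,
and on success it produces a constant that rewrites to every term. What we add
is a restart that \emph{keeps the input}, together with the rule that makes
every term a valid input. This is how the universal quantifier of a $\Pi_2$
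statement enters the reduction. In work on the chase, the analogue of our
collapsed E-graph is Marnette's critical instance~\cite{marnette}, and
emergency brakes~\cite{cglt} play a similar role to our halting rule. Counter
machines with an extra, ever-growing counter are used in~\cite{gm,lm}.

\section{Background}\label{sec:background}

\subsection{Term rewriting systems}

A \emph{signature} $\Sigma$ is a finite set of function symbols with arities.
\emph{Patterns} are built from $\Sigma$ and variables, and \emph{terms} are
patterns without variables. A \emph{rule} $\ell\to r$ is a pair of patterns
with $\Var(r)\subseteq\Var(\ell)$. A \emph{term rewriting system} (TRS) $\trs$
is a finite set of rules over a given signature; the terms and E-graphs
considered with $\trs$ are over that signature. We write $u\to_\trs v$ if $v$
is obtained from $u$ by replacing a subterm $\ell[\theta]$ with $r[\theta]$,
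for some rule $\ell\to r$ and substitution $\theta$.

\subsection{Tree automata}

A \emph{tree automaton} $\calA$ has a possibly infinite set of states, and
transitions $g(c_1,\ldots,c_n)\to c$, where $g\in\Sigma$ has arity $n$ and
$c_1,\ldots,c_n,c$ are states. Regarding states as constants, we write
$t\to_\calA^*c$ if the transitions rewrite $t$ to $c$. If $t$ is a term over
$\Sigma$, we then say that $c$ (or $\calA$) \emph{represents} $t$. The
automaton is \emph{reachable} if each state represents a term, and
\emph{deterministic} if no two transitions have the same left-hand side. A
\emph{homomorphism} $h:\calA\to\calA'$ is a map on states that sends
transitions to transitions. If $c$ represents $t$, then so does $h(c)$.

\subsection{Counter machines}

A \emph{counter machine} $M$ has $k\ge1$ counters and instructions labeled
$1,\ldots,m$. Each instruction has one of two forms, where
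$q,q'\in\{0,\ldots,m\}$:
\begin{itemize}
\item $\mathsf{inc}(j,q)$: increment counter $j$ and go to $q$;
\item $\mathsf{dec}(j,q,q')$: if counter $j$ is positive, decrement it and go
  to $q$; otherwise go to $q'$.
\end{itemize}
A \emph{configuration} $(p,a_1,\ldots,a_k)$ lists a label and the counter
values. It is \emph{halting} if $p=0$, and otherwise it has a unique
successor. The run on input $n$ starts from $I_n=(1,n,0,\ldots,0)$.

From a Turing machine one can compute a counter machine that halts on exactly
the same inputs $n\in\mathbb N$~\cite{minsky}. The classical results on
halting and totality~\cite{soare} therefore take the following form.

\begin{proposition}\label{prop:cm}
Under many-one reductions, it is R.E.-complete to decide whether a counter
machine halts on input $0$, and $\Pi_2$-complete to decide whether it halts on
every input.
\end{proposition}

\section{E-graphs and equality saturation}\label{sec:eqsat}

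We follow the definitions of~\cite{swz}.

\begin{definition}
An \emph{E-graph} is a tree automaton that is reachable and deterministic. Its
states are called \emph{E-classes}. We write $u\approx_G v$ if one E-class of
$G$ represents both $u$ and $v$.
\end{definition}

An E-graph evaluates terms bottom-up. Thus a term has at most one E-class, the
subterms of a represented term are represented, and replacing a subterm with a
$\approx_G$-equivalent one does not change the E-class. The \emph{E-graph of a
term} $t$ has one E-class and one transition for each distinct subterm of $t$.
It has a homomorphism to every E-graph that represents $t$.

A \emph{match} in $G$ consists of a rule $\ell\to r$, a map $\sigma$ from
$\Var(\ell)$ to E-classes, and an E-class $c$ with $\ell[\sigma]\to_G^*c$. We
call $G$ a \emph{model} of $\trs$ if $r[\sigma]\to_G^*c$ for every match. One
round of EqSat computes the E-graph $\ico_\trs(G)$ in two steps.
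\begin{itemize}
\item \textbf{Insertion.} For each match, assign a state to each subpattern of
  $r$: a variable $x$ gets $\sigma(x)$, the pattern $r$ itself gets $c$, and
  the others get fresh states. For each subpattern $g(p_1,\ldots,p_n)$, add a
  $g$-transition from the states of $p_1,\ldots,p_n$ to its own state. If $r$
  is a variable, we instead record the pair $(\sigma(r),c)$.
\item \textbf{Rebuilding.} Take the quotient by the least equivalence relation
  on states that contains the recorded pairs and has a deterministic quotient.
  (Such relations are closed under intersection.)
\end{itemize}

\begin{definition}
Let $G_0=G$ and $G_{i+1}=\ico_\trs(G_i)$. EqSat \emph{terminates} on $\trs,G$
if $G_{i+1}\cong G_i$ for some $i$. It terminates on $\trs,t$ if it does so on
the E-graph of $t$.
\end{definition}

Once $G_{i+1}\cong G_i$, all later E-graphs are isomorphic to $G_i$. If $G$ is
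finite, then each $G_i$ is finite and can be computed from $\trs$, $G$, and
$i$.

\subparagraph{Two basic properties}
We need to know that EqSat follows every rewrite sequence, and that it derives
only equalities that hold in every model. Versions of both facts appear
in~\cite{swz}. We prove them from the definitions in \autoref{apdx:basic}.

\begin{lemma}[Progress]\label{lem:progress}
If $G$ represents $u$, and $u$ rewrites to $v$ in $j$ steps of $\trs$, then
$u\approx_{G_i}v$ for all $i\ge j$.
\end{lemma}

\begin{lemma}[Soundness]\label{lem:sound}
If $G$ has a homomorphism to a model $H$ of $\trs$, then
$({\approx_{G_i}})\subseteq({\approx_H})$ for all $i$.
\end{lemma}

\section{The termination theorems}\label{sec:termination}

The first two theorems below are those of~\cite{swz}. The third strengthens
their undecidability theorem.

\begin{theorem}[Single-instance termination]\label{thm:single}
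Deciding the question below is R.E.-complete.
\begin{itemize}
\item Input: a TRS $\trs$ and a term $t$.
\item Question: is EqSat terminating on $\trs,t$?
\end{itemize}
\end{theorem}

\begin{theorem}[All-term-instance termination]\label{thm:terms}
Deciding the question below is $\Pi_2$-complete.
\begin{itemize}
\item Input: a TRS $\trs$.
\item Question: is EqSat terminating on $\trs,t$ for every term $t$?
\end{itemize}
\end{theorem}

\begin{theorem}[All-E-graph-instance termination]\label{thm:egraphs}
Deciding the question below is $\Pi_2$-complete.
\begin{itemize}
\item Input: a TRS $\trs$.
\item Question: is EqSat terminating on $\trs,G$ for every finite E-graph $G$?
\end{itemize}
If $G$ also ranges over infinite E-graphs, the problem is still $\Pi_2$-hard,
hence undecidable.
\end{theorem}

\subsection{Reducing counter machines to equality saturation}

Fix a machine $M$ with $k$ counters. The signature consists of a constant $0$,
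a unary symbol $s$, and a symbol $f$ of arity $k+3$. The \emph{numeral} of $a$
is $\num a=s^a(0)$. For numbers $n,b$ and a configuration
$C=(p,a_1,\ldots,a_k)$, let
\[
  \cfg{n,b,C}=f(\num n,\num b,\num p,\num{a_1},\ldots,\num{a_k}).
\]
The first argument remembers the input, and the second counts restarts. Write
$\vec z$ for the variables $z_1,\ldots,z_k$, and $\vec z[j{:=}u]$ for the same
list with $z_j$ replaced by $u$. The system $\trs_M$ consists of the following
rules.
\begin{itemize}
\item The \emph{step rules}, for each instruction $p$:
\begin{align*}
\mathsf{inc}(j,q):&&
  f(x,y,\num p,\vec z)&\to f(x,y,\num q,\vec z[j{:=}s(z_j)])\\
\mathsf{dec}(j,q,q'):&&
  f(x,y,\num p,\vec z[j{:=}s(z_j)])&\to f(x,y,\num q,\vec z)\\
&&f(x,y,\num p,\vec z[j{:=}0])&\to f(x,y,\num{q'},\vec z[j{:=}0])
\end{align*}
\item Three more rules:
\begin{align}
f(x,y,w,\vec z)&\to 0 \tag{erase}\label{r:erase}\\
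f(x,y,w,\vec z)&\to f(x,s(y),\num 1,x,0,\ldots,0)
  \tag{restart}\label{r:restart}\\
f(x,y,0,\vec z)&\to s(0) \tag{halt}\label{r:halt}
\end{align}
\end{itemize}
By inspection, $\cfg{n,b,C}$ rewrites in one step to exactly three terms:
\begin{equation}\label{eq:reducts}
0,\qquad \cfg{n,b+1,I_n},\qquad\text{and}\qquad
\begin{cases}
\cfg{n,b,C'}&\text{if $C$ has successor $C'$,}\\
s(0)&\text{if $C$ is halting.}
\end{cases}
\end{equation}
Every term $t$ has the form $s^a(0)$ or $s^a(f(\ldots))$ for a unique $a$,
which we call the \emph{value} of $t$. By \eqref{r:erase}, every term rewrites
to the numeral of its value, in at most one step.

\begin{lemma}[Collapse]\label{lem:collapse}
Let $G$ be a finite or infinite E-graph that represents a term
$u=f(t_1,\ldots,t_{k+3})$, and let $n$ be the value of $t_1$. If $M$ halts on
$n$, then EqSat terminates on $\trs_M,G$.
\end{lemma}

\begin{proof}
Rewrite each argument of $u$ to a numeral, obtaining
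$v=f(\num n,\num b,\ldots)$. The term $v$ rewrites to $0$ by \eqref{r:erase}.
It also rewrites to $\cfg{n,b+1,I_n}$ by \eqref{r:restart}, and from there to
$s(0)$ by \eqref{eq:reducts}, because $M$ halts on $n$. By
\autoref{lem:progress}, for all large enough $i$, a single E-class $c$ of
$G_i$ represents $0$, $s(0)$, and $v$.

The first two terms show that $G_i$ has the transitions $0\to c$ and
$s(c)\to c$. So $c$ represents all numerals, and then $v$ shows that $G_i$ has
the transition $f(c,\ldots,c)\to c$. Hence $c$ represents every term. Since
$G_i$ is reachable and deterministic, it has no other E-class and no other
transition. This holds for all large $i$, so $G_{i+1}\cong G_i$ for such $i$.
\end{proof}

\begin{lemma}[Divergence]\label{lem:diverge}
If $M$ does not halt on $n$, then EqSat does not terminate on
$\trs_M,\cfg{n,0,I_n}$.
\end{lemma}

\begin{proof}
Let $H$ be the E-graph with E-classes $c_0,c_1,\ldots$ and transitions
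\[
0\to c_0,\qquad s(c_a)\to c_{a+1},\qquad
f(c_n,c_b,c_p,c_{a_1},\ldots,c_{a_k})\to c_0,
\]
for all $a,b\in\mathbb N$ and all configurations $(p,a_1,\ldots,a_k)$ in the
run of $M$ on $n$. Note that $c_a$ represents $\num a$.

We check that $H$ is a model of $\trs_M$. Given a match of $\ell\to r$,
replace each $c_a$ in the substitution with $\num a$. This does not change how
either side evaluates. It turns $\ell$ into $f$ applied to numerals, and this
term is represented. So the term is $\cfg{n,b,C}$ for some $b$ and some $C$ in
the run, and the match is at $c_0$. As $C$ is not halting, \eqref{eq:reducts}
shows that $r$ turns into $0$, $\cfg{n,b+1,I_n}$, or $\cfg{n,b,C'}$. All three
are represented by $c_0$, as required.

Let $G$ be the E-graph of $\cfg{n,0,I_n}$. It has a homomorphism to $H$,
because $H$ represents this term. After $i$ applications of \eqref{r:restart}
the term becomes $\cfg{n,i,I_n}$. By \autoref{lem:progress}, $G_i$ represents
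$\cfg{n,i,I_n}$, and thus its subterms $\num0,\ldots,\num i$. These lie in
distinct E-classes of $H$, so by \autoref{lem:sound} they lie in distinct
E-classes of $G_i$. The finite E-graphs $G_i$ therefore have unbounded size,
and EqSat does not terminate.
\end{proof}

\begin{example}
A machine that halts on all inputs may still run forever from other
configurations. Let instruction~1 be $\mathsf{inc}(1,0)$ and instruction~2 be
$\mathsf{inc}(1,2)$. From $f(0,0,\num2,0)$ the step rules loop and produce
ever larger numerals. This does no harm, because EqSat also follows
\[
f(0,0,\num2,0)\to f(0,\num1,\num1,0)\to f(0,\num1,0,\num1)\to s(0),
\]
and after three rounds only one E-class remains.
\end{example}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorems~\ref{thm:single}, \ref{thm:terms},
and~\ref{thm:egraphs}]
For finite $G$, the condition $G_{i+1}\cong G_i$ is decidable from $\trs$,
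$G$, and $i$. So termination on one term is in R.E., and termination on all
terms, or on all finite E-graphs, is in $\Pi_2$.

By Lemmas~\ref{lem:collapse} and~\ref{lem:diverge}, $M$ halts on $0$ if and
only if EqSat terminates on $\trs_M,\cfg{0,0,I_0}$. With \autoref{prop:cm},
this proves \autoref{thm:single}. The other lower bounds follow from
\autoref{prop:cm} and the equivalence of these statements:
\begin{enumerate}
\item $M$ halts on every input.
\item EqSat terminates on $\trs_M,G$ for every E-graph $G$, finite or
  infinite.
\item EqSat terminates on $\trs_M,G$ for every finite E-graph $G$.
\item EqSat terminates on $\trs_M,t$ for every term $t$.
\end{enumerate}
Assume (1). If $G$ has no $f$-transition, then it has no match and
$G_1\cong G$. Otherwise, by reachability, $G$ represents a term with root $f$,
and \autoref{lem:collapse} applies. This gives (2). The implications
(2)$\Rightarrow$(3)$\Rightarrow$(4) are trivial, and (4)$\Rightarrow$(1) is
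\autoref{lem:diverge}.
\end{proof}

\section{Conclusion}

One reduction from counter machines gives the three termination theorems
of~\cite{swz}, and it shows that termination on all finite E-graphs is
$\Pi_2$-complete. When infinite input E-graphs are allowed, we have proved
only the lower bound.

Our rules discard variables and use a symbol of large arity. The hard
instances built in~\cite{swz} for the first two theorems are symmetric string
rewriting systems. That restriction is not part of their theorem statements,
and our argument does not recover it. It would be interesting to find an
equally short proof for variable-preserving rules.

\appendix

\section{Proofs for the basic properties}\label{apdx:basic}

\begin{proof}[Proof of \autoref{lem:progress}]
Rebuilding induces a homomorphism $h:G_i\to G_{i+1}$, so
$({\approx_{G_i}})\subseteq({\approx_{G_{i+1}}})$. By induction on $j$, it is
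then enough to show that if $G_i$ represents $u$ and $u\to_\trs v$, then
$u\approx_{G_{i+1}}v$.

Say the step replaces $\ell[\theta]$ with $r[\theta]$. The subterms
$\ell[\theta]$ and $\theta(x)$ of $u$ have E-classes $c$ and $\sigma(x)$ in
$G_i$. Bottom-up evaluation gives $\ell[\sigma]\to^*_{G_i}c$, which is a
match. The round therefore ensures $r[h\circ\sigma]\to^*_{G_{i+1}}h(c)$. So
$h(c)$ represents both $\ell[\theta]$ and $r[\theta]$, and
$u\approx_{G_{i+1}}v$.
\end{proof}

\begin{proof}[Proof of \autoref{lem:sound}]
It suffices to turn a homomorphism $h:G_i\to H$ into a homomorphism
$G_{i+1}\to H$. A match $\ell[\sigma]\to^*_{G_i}c$ gives a match
$\ell[h\circ\sigma]\to^*_Hh(c)$, so $r[h\circ\sigma]\to^*_Hh(c)$ because $H$
is a model. Send the fresh state of each subpattern $p$ of $r$ to the E-class
of $p[h\circ\sigma]$ in $H$. This extends $h$ to a homomorphism on the
automaton obtained by insertion, and the two states of each recorded pair have
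the same image.

Since $H$ is deterministic, identifying all states with the same image gives a
deterministic quotient. Rebuilding uses the least such equivalence, so it
merges only states with the same image. Hence $h$ induces a homomorphism
$G_{i+1}\to H$.
\end{proof}

\end{document}
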